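# Optimal matching with any fixed menu of matched-set shapes: a complexity dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Hansen and Klopfer (2006) showed that a treated and a control group can be matched optimally, by network flows, when each matched set's ratio of controls to treated units is held between limits that are whole numbers or their reciprocals. This paper classifies all restrictions on the numbers of treated and control units in a matched set. Fix any menu of permitted compositions, either finite or with an efficient membership test. The aim is to minimize the sum of nonnegative treated-control discrepancies within sets, with some pairings possibly forbidden. If the menu meets three elementary conditions, an optimal match of all units can be found in polynomial time. Otherwise it is NP-complete even to decide whether such a match exists. A second theorem gives the corresponding classification when all treated units and a prescribed number of controls are to be matched.

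The tractable menus include some whose sets contain several units of each group and cannot be subdivided. Our algorithm for these rests on a new exchange lemma for degree-constrained subgraphs with half-integral cycles. It is polynomial for each fixed menu, though of high degree.

**Key words:** full matching, general factor, NP-completeness, observational study, subclassification

## 1 Introduction

A matched observational study compares treated and control units within small sets that are alike in their covariates. Rosenbaum (1991) showed that, in the absence of other requirements, it suffices to use sets with a single treated unit or a single control. The result is a *full matching*. Because lopsided sets give imprecise comparisons, Hansen and Klopfer (2006) added upper and lower limits on each set's ratio of controls to treated units, along with a target for the number of controls. They proved that one minimum-cost flow computation decides feasibility and finds an optimal match.

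Later work has mostly added requirements of other kinds. Meng, Chen and Zhang (2025) combine an interval of permitted set sizes with fine balance, and Hochbaum, Levin and Rao (2020) study the complexity of fine balance on several covariates. Zubizarreta (2012) handles very general designs by integer programming, without a polynomial time bound. Sävje, Higgins and Sekhon (2021) allow lower bounds on the number of units from each group, and give an approximation algorithm for the largest within-set distance.

This paper asks which restrictions on the composition of matched sets admit a theorem like Hansen and Klopfer's. We answer the question for every restriction that depends only on a set's numbers of treated and control units.

### 1.1 Why go beyond whole-number ratios?

The flow theorem leaves out several natural requests. A statistician might want at most three controls for every two treated units, or at least two units of each group in every set, so that variances can be estimated within sets. A protocol might allow only sets of certain sizes. A follow-up budget might fix the number of controls. On this last point, once treated units may share a control, the Hansen–Klopfer network guarantees only that *at least* the target number are used.

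Write $a{:}b$ for a set with $a$ treated units and $b$ controls. Table 1 shows that similar requests can have different answers.

**Table 1:** Some consequences of Theorems 1 and 2. An asterisk marks a case covered by Hansen and Klopfer (2006).

| Permitted matched sets | Matching all units | Matching precisely $n_c$ controls |
|---|---|---|
| 1/2 to 3 controls per treated unit | polynomial* | polynomial |
| 1/3 to 3 controls per treated unit | polynomial* | NP-complete |
| 1 to 3/2 controls per treated unit | NP-complete | NP-complete |
| at least two units of each group | NP-complete | NP-complete |
| 2:1, 1:1, 1:3 | NP-complete | NP-complete |
| 1:1, 1:3, 2:3 | polynomial | polynomial |
| 1:1, 1:3, 1:4, 1:6, 2:3, 2:11 | polynomial | polynomial |

## 2 The classification and its place among matching methods

### 2.1 A common setting for restrictions on matched sets

Let $T$ and $C$ be the treated and control groups, and put $n=|T|+|C|$. Each discrepancy $M[t,c]$ is a nonnegative rational number, or $\infty$ if the pair is forbidden.

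A *match* is a collection of disjoint matched sets that together contain all of $T$. Each set has members of both groups and contains no forbidden pair. The match is *complete* if it also contains all of $C$. Its *net discrepancy* is the sum of $M[t,c]$ over all pairs sharing a set, and an *optimal* match minimizes this sum.

A set with $a$ treated units and $b$ controls has *shape* $a{:}b$ and *ratio* $b/a$. Thus 1:1 and 2:2 are different shapes. A *menu* is a nonempty collection of shapes. We fix a menu and require every matched set to have a shape on it. The menu may be infinite, provided that membership of $a{:}b$ can be decided in time polynomial in $a+b$.

The *stars* are the shapes
$$\dots,\ 3{:}1,\ 2{:}1,\ 1{:}1,\ 1{:}2,\ 1{:}3,\ \dots$$
A star is *skipped* if it is not on the menu but lies, in this list, between two stars that are. The menu is *two-sided* if it has stars $k{:}1$ and $1{:}l$ with $k,l\ge2$. Call the menu *regular* if it meets these three conditions.

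- **(M1)** Each shape on the menu has ratio at least that of some star on the menu, and at most that of some star on the menu.
- **(M2)** No two adjacent stars are both skipped.
- **(M3)** If the menu is two-sided, no star is skipped.

**Theorem 1.** *For a fixed regular menu, a deterministic polynomial-time algorithm finds an optimal complete match or reports that there is none. For every other menu, deciding whether a complete match exists is NP-complete.*

**Theorem 2.** *Let an integer $n_c$, $0\le n_c\le|C|$, be part of the input. For a fixed regular menu with no star $k{:}1$, $k\ge3$, a deterministic polynomial-time algorithm finds a match that is optimal among those using precisely $n_c$ controls, or reports that there is none. For every other menu, deciding whether such a match exists is NP-complete.*

For example, let $0<\ell\le u$ be rational, and permit all shapes with ratio in $[\ell,u]$. This menu is regular exactly when each of $\ell$ and $u$ is an integer or the reciprocal of one. So Hansen and Klopfer's assumption on the limits is necessary for a polynomial algorithm, unless P = NP.

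### 2.2 A word on graph factors

Hell and Kirkpatrick (1986) classified the unweighted problem of partitioning an arbitrary graph into complete bipartite graphs from a given family. Brewster, Hell and Rizzi (2008) classified the packing of oriented stars in arbitrary digraphs. Our graphs have two fixed sides, and this creates additional tractable cases.

Some of those cases follow at once from the theory of general factors, whose feasibility problem was solved by Cornuéjols (1988). Call a nonempty set of integers a *list* if its successive members differ by at most two.

**Fact 1** (Dudycz and Paluch 2021; Kobayashi 2025; Shao and Xu 2026). *Given a multigraph with rational edge weights and a list $B_v$ for each vertex $v$, one can find in polynomial time a minimum-weight edge set whose degree at each $v$ lies in $B_v$, or report that there is none.*

We call such an edge set a *factor*. Fact 1 covers the regular menus made up only of stars $1{:}k$. It does not cover the last two menus of Table 1, because a $2{:}3$ set requires two treated units to have the *same* three controls.

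The closest precedents for that difficulty concern partitions of a graph into edges and prescribed odd pieces. Cornuéjols, Hartvigsen and Pulleyblank (1982) solved an unweighted problem of this kind. Pap (2009) treated weighted odd cycles, and Anshelevich and Karagiozova (2011) treated weighted triangles. Lemma 2 below combines prescribed cycles with arbitrary lists.

We borrow several ideas. Searching over two changes at a time is the method of Anshelevich and Karagiozova and of Dudycz and Paluch. Admitting one option at a time, and analyzing each step by arranging a tie between exactly two optima, appears in Shao and Xu (2026). Our proof of Lemma 2 shrinks tight odd sets, in the manner of Edmonds (1965), and uses the following theorem.

**Fact 2** (Edmonds and Johnson 1970). *Let $A$ be an integer matrix in each column of which the absolute values sum to at most two, and let $h$ be an integer vector. For a set $I$ of rows, let $D(I)$ be the set of columns whose entries in $I$ have odd sum. A vector $u$ with $0\le u\le1$ and $Au=h$ is a convex combination of 0–1 solutions if and only if*
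$$\sum_{j\in D(I)}|u_j-p_j|\ge1$$
*for every $I$ and every 0–1 vector $p$ on $D(I)$ such that $\sum_jp_j+\sum_{i\in I}h_i$ is odd.*

## 3 Menus and related factor problems

### 3.1 Splitting matched sets

A shape *splits* if it is the coordinatewise sum of two or more shapes on the menu. A set of such a shape can be subdivided without raising the net discrepancy or changing which units are matched.

**Lemma 1.** *Let the menu be regular.*

*(i) If no star is skipped, every shape on the menu that is not a star splits into stars on the menu.*

*(ii) If the menu has no star $k{:}1$ with $k\ge2$, there is an $a_0\ge1$ such that every shape on the menu with more than $a_0$ treated units splits.*

*Proof.* (i) By symmetry take $a{:}b$ with $a\le b$. By (M1) and the hypothesis, $1{:}\lfloor b/a\rfloor$ and $1{:}\lceil b/a\rceil$ are on the menu. Deal the controls to the treated units as evenly as possible.

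(ii) Let $R$ be the set of $k$ with $1{:}k$ on the menu, and let $L=\min R$. By (M1), every shape on the menu has $b\ge aL$. Suppose there is an infinite sequence of shapes on the menu that do not split, with $a$ increasing. We find two terms whose difference $(\Delta a,\Delta b)$ is a sum of stars on the menu, which is a contradiction.

First let $R$ have a largest member $U$. If $U=L$, every shape on the menu is a multiple of $1{:}L$. If $U>L$, pass to a subsequence along which the nonnegative integers $b-aL$ and $aU-b$ are nondecreasing, and $b-aL$ is constant modulo $U-L$. Then $i=(\Delta b-L\Delta a)/(U-L)$ is an integer between $0$ and $\Delta a$. The difference is the sum of $i$ stars $1{:}U$ and $\Delta a-i$ stars $1{:}L$.

Now let $R$ be infinite. Pass to a subsequence along which $b-aL$ either is constant or tends to infinity with constant parity. We can then choose two terms with $\Delta a\ge2$ for which $D=\Delta b-L\Delta a$ is zero or an arbitrarily large even number. It suffices to write $2L+D$ as a sum of two members of $R$, the other $\Delta a-2$ stars being $1{:}L$. If $D=0$ or $R=\{L,L+2,\dots\}$, use $L$ and $L+D$. Otherwise, by (M2), $R$ contains some $r$ and $r+1$, and for large $D$ it contains one of $2L+D-r$ and $2L+D-r-1$. $\square$

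### 3.2 Factors with patches

Let $(V,E)$ be a graph with edge weights $w_e$ and lists $B_v$. Write $\delta(S)$ for the set of edges with exactly one end in $S$, and $x(F)$ for $\sum_{e\in F}x_e$.

A *patch* consists of a cycle, a positive *surcharge*, and a value $q_e$ for each edge that has an end on the cycle. The value is $1/2$ on the edges of the cycle and is $0$ or $1$ on the others. At each vertex $v$ of the cycle, $q(\delta(v))$ must lie in the convex hull of $B_v$. It need not lie in $B_v$.

Given a finite collection of patches, a *solution* is a vector $x\in\{0,\frac12,1\}^E$ together with some of the patches, on vertex-disjoint cycles, such that:

- $x$ agrees with the values of each chosen patch;
- $x_e=1/2$ only on the chosen cycles;
- $x(\delta(v))\in B_v$ at each vertex off those cycles.

Its cost $\kappa(x)$ is $\sum_e w_ex_e$ plus the surcharges of its patches.

**Lemma 2.** *If there are exactly two solutions of minimum cost, each has at most two patches that the other lacks.*

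This is the main step of the paper. Its proof is independent of the rest and is given in the Appendix.

### 3.3 Menus without many-one stars

**Lemma 3.** *Let the menu be regular, with no star $k{:}1$, $k\ge2$. Then an optimal match using precisely $n_c$ controls can be found, or shown not to exist, in polynomial time.*

*Proof.* Take $R$ and $a_0$ as in Lemma 1(ii). Only sets with at most $a_0$ treated units need be considered.

*The graph.* Scale the finite discrepancies to integers. Join each permitted pair $t,c$ by an edge of weight $M[t,c]$. Join every control to a new vertex $\mathtt{Out}$ by an edge of weight zero. Put
$$B_t=R,\qquad B_c=\{1\},\qquad B_{\mathtt{Out}}=\{|C|-n_c\}.$$
To each of these vertices $v$ attach $\min B_v$ new pendant vertices with list $\{0,1\}$. Give these *artificial* edges an integer weight exceeding the sum of all finite discrepancies. The artificial edges by themselves form a factor.

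Finally, number the edges and add $2^{-i}$ to the $i$th weight. All weights are now positive, and distinct edge sets have distinct weights. Strict inequalities between the former weights of edge sets are preserved.

*The patches.* A *block* is a possible matched set whose shape $a{:}b$ is on the menu and has $2\le a\le a_0$. Deal its controls to its treated units $t_1,\dots,t_a$ as evenly as possible. By (M1), the number dealt to each lies in the convex hull of $R$, and in particular is positive. Let $c_i$ be one of the controls dealt to $t_i$.

Give value $1/2$ to the edges of the cycle $t_1c_1t_2c_2\cdots t_ac_at_1$. Give value $1$ to the edge from each remaining control of the block to the unit it was dealt to. Give value $0$ to all other edges meeting the cycle. Let the surcharge be the total weight of the block's $ab$ edges minus $\sum_e w_eq_e$, which is positive. This defines one patch for each block.

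Given a solution, form the edge set consisting of its edges of value $1$ and all edges inside its blocks. Every control has $x(\delta(c))=1$. Hence each chosen block is a component of this edge set, and these are the only components containing a control of degree two or more. So the edge set determines the solution, and its weight is the solution's cost. Distinct solutions therefore have distinct costs.

The solutions that use no artificial edge correspond exactly to the matches under consideration, and are cheaper than all other solutions. It remains to find the cheapest solution.

*The search.* The *type* of a block is its set of treated units together with its number $b$ of controls. List the types as $\theta_1,\dots,\theta_N$, where $N\le n^{a_0+1}$. A solution has at most one block of each type.

Given some types with disjoint treated sets, Fact 1 finds the cheapest solution whose blocks have exactly those types. To do this, replace the treated units of each type, and their pendant vertices, by a single vertex with list $\{b\}$. Join it to each control permitted for all of those units, by an edge carrying the sum of their weights.

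Let $x^{(k)}$ be the cheapest solution using only types among $\theta_1,\dots,\theta_k$. Fact 1 gives $x^{(0)}$. If $x^{(k)}\ne x^{(k-1)}$, then $x^{(k)}$ uses $\theta_k$. In that case, keep only the patches of the first $k$ types, and raise every surcharge of type $\theta_k$ by $\kappa(x^{(k-1)})-\kappa(x^{(k)})$. Now $x^{(k-1)}$ and $x^{(k)}$ are the only solutions of minimum cost.

By Lemma 2, the types of $x^{(k)}$ are obtained from those of $x^{(k-1)}$ by dropping at most two, and adding $\theta_k$ and at most one earlier type. Try all $O(n^2N)$ possibilities, under the original costs, and compare the results with $x^{(k-1)}$. This yields $x^{(k)}$. After $O(1+n^2N^2)$ uses of Fact 1 we have $x^{(N)}$. $\square$

### 3.4 Menus with many-one stars

To *prune* a set of treated-control edges is to delete, one at a time, edges both of whose ends have degree at least two. Pruning leaves a union of stars covering the same units, and raises neither degrees nor weight. This device is due to Rosenbaum (1991). Part (i) below is Hansen and Klopfer's result, included for completeness.

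**Lemma 4.** *Let the menu be regular. The following can be found, or shown not to exist, in polynomial time:*

*(i) an optimal complete match, if the menu is two-sided;*

*(ii) an optimal match using precisely $n_c$ controls, if the menu has $2{:}1$ but no star $k{:}1$ with $k\ge3$.*

*Proof.* In both cases no star is skipped, so by Lemma 1(i) only stars need be considered.

(i) Give each treated unit the list of $k$ with $1{:}k$ on the menu, and each control the list of $k$ with $k{:}1$ on the menu. Both lists are intervals starting at $1$. Find a minimum-weight factor and prune it.

(ii) Suppose first that $1{:}1$ is on the menu. The relevant stars are then $2{:}1,1{:}1,\dots,1{:}U$ for some $U\le|C|$. For each $j=0,\dots,n_c$, add two vertices to the graph of permitted pairs. The vertex $\mathtt{Odd}$ is joined once to each control, and $\mathtt{Overflow}$ is joined $U-1$ times to each treated unit. The new edges have weight zero. Put
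$$B_t=\{U\},\quad B_c=\{0,2\},\quad B_{\mathtt{Odd}}=\{j\},\quad B_{\mathtt{Overflow}}=\{U|T|-2n_c+j\}.$$

In a factor, each treated unit has between $1$ and $U$ edges to $C$, and there are $2n_c-j$ such edges in all. Exactly $j$ controls have one edge to $T$. So $n_c-j$ controls have two, and the rest have none. Pruning gives a match with precisely $n_c$ controls and no greater weight.

Conversely, any match into stars with $n_c$ controls extends to a factor of the same weight, with $j$ the number of matched controls outside $2{:}1$ sets. So it suffices to take the best factor over all $j$.

If $2{:}1$ is the only star, use the same construction with $U=1$ and $j=0$. $\square$

### 3.5 Irregular menus

An instance of *$k$-dimensional matching* has $k$ disjoint classes of $m$ elements each, and a family of *tuples*, each containing one element of every class. The question is whether some of the tuples partition the elements. This is NP-complete for $k=3$ (Karp 1972), and hence, by duplicating a class, for each fixed $k\ge3$. We may assume that every element lies in a tuple.

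**Lemma 5.** *For fixed $k\ge3$, the problem remains NP-complete when the element-tuple incidence graph has no cycle of length eight or less.*

*Proof.* Fix a connected $k$-regular bipartite graph $\Gamma$ without 4-cycles. For instance, take a prime $p\ge k$, let each side be $\{1,\dots,k\}\times\mathbb Z_p$, join $(i,u)$ to $(j,v)$ when $u+v\equiv ij$, and keep one component. Color its edges properly with $k$ colors. Any two color classes form a union of cycles, so deleting one edge leaves $\Gamma$ connected. Regard the edges of $\Gamma$ as elements, their colors as classes, and its vertices as tuples.

For each incidence $v\in\tau$ of a given instance, add a fresh copy of $\Gamma$ and pick in it an edge $gg'$ of the same class as $v$. In the tuple $\tau$ replace $v$ by $gg'$, and in the tuple $g$ replace $gg'$ by $v$. The classes remain equal in size.

Every other edge of the copy lies only in its two end tuples. So a partition must use exactly one side of the copy. It uses $g$, and thereby covers $v$, exactly when it omits $g'$, that is, exactly when it uses $\tau$. The new instance is therefore equivalent to the old.

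A cycle of the new incidence graph either stays in one subdivided copy of $\Gamma-gg'$ or crosses such a copy from $g$ to $g'$. In both cases it has length at least ten. $\square$

**Lemma 6.** *If the menu is not regular, deciding whether a complete match exists is NP-complete.*

*Proof.* The problem is in NP. Below, pairs that are "joined" have discrepancy zero and all others are forbidden. A control is *private* to a treated unit if it is joined to that unit alone. In a complete match, a treated unit with private controls is matched to all of them and is the only treated unit in its set. Complete matches treat the two groups symmetrically, so we may exchange the groups when convenient.

*Suppose (M3) fails.* We may assume that $1{:}q$ is on the menu and $1{:}(q-1)$ is not, for some $q\ge2$, and that $l{:}1$ is on the menu for some $l\ge2$. Take an instance of $(l+1)$-dimensional matching. Make each tuple a control. Make each element outside the first class a treated unit, joined to the tuples containing it. For each element of the first class, lying in $d$ tuples say, add $d-1$ treated *guards*. Join each guard to those $d$ tuples and to $q-1$ private controls.

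A partition gives a complete match, in which the chosen tuples form $l{:}1$ sets and each other tuple goes to its own guard. Conversely, in a complete match each guard takes at least one tuple. So at most one tuple is left for each element of the first class. These at most $m$ tuples must cover the $lm$ other elements, so they form a partition.

*Suppose (M3) holds and (M2) fails.* We may assume that $1{:}p$ and $1{:}(p+k)$ are on the menu, with $k\ge3$, and that the stars between them are skipped. We use the standard reduction for long gaps (Cornuéjols 1988). Given an instance of $k$-dimensional matching, make the elements controls. Make each tuple a treated unit, joined to its elements and to $p$ private controls. Each tuple must take all of its elements or none, so complete matches correspond to partitions.

*Suppose (M1) fails.* We may assume that some shape on the menu has ratio exceeding that of every star on the menu. Choose such a shape $a{:}b$ that is coordinatewise minimal. Then $a,b\ge2$. Any other shape on the menu that is a star, or is coordinatewise at most $a{:}b$, has ratio less than $b/a$.

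Take an instance as in Lemma 5 with $k=a+b$. Make the elements of the first $a$ classes treated units and the rest controls. Join a treated unit and a control when they share a tuple.

If $t,t'$ are both joined to $c,c'$, the four elements lie on a closed walk of length eight in the incidence graph. That walk traces a tree and visits each of the four elements once, so it enters and leaves each through the same tuple. Hence the four lie in one tuple. Two tuples share at most one element, so every possible matched set that is not a star lies inside a single tuple.

It follows that every possible matched set has ratio at most $b/a$, with equality only for whole tuples. Since $|C|/|T|=b/a$, the complete matches are exactly the partitions into tuples. $\square$

The two theorems now follow. For Theorem 1, a regular two-sided menu is covered by Lemma 4(i). Any other regular menu is covered by Lemma 3 with $n_c=|C|$, after exchanging the groups if necessary. Irregular menus are covered by Lemma 6.

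For Theorem 2, Lemmas 3 and 4(ii) supply the algorithm. The existence problem is always in NP, and for irregular menus it is hard already when $n_c=|C|$. Finally, suppose the menu has $k{:}1$ with $k\ge3$. Given an instance of $k$-dimensional matching, make the elements treated units and the tuples controls, join them by incidence, and set $n_c=m$. A partition gives a match into $k{:}1$ sets. Conversely, the $m$ controls of a match cover all $km$ elements, so they form a partition. $\square$

## 4 Practical matters

### 4.1 Other requirements on the controls

For the menus of Lemma 3, one can prescribe the number of matched controls at each level of a nominal covariate, as fine balance requires. Replace $\mathtt{Out}$ by one vertex per level, joined to the controls at that level, whose list contains only the number to be omitted there. The proof is otherwise unchanged.

Where the algorithm of Theorem 2 applies, a request for at least or at most $n_c$ controls is met by trying each eligible number. For runs of consecutive stars that contain both $3{:}1$ and $1{:}1$, Theorem 2 shows that Hansen and Klopfer's "at least $n_c$" cannot be strengthened to "precisely $n_c$" unless P = NP. We do not classify the "at least" problem for all menus.

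### 4.2 Computational cost

Lemma 4(ii) solves at most $n_c+1$ factor problems. Lemma 3 solves one when the menu consists of stars, and $O(n^{2a_0+4})$ in general. For a finite menu, $a_0$ may be taken to be the largest number of treated units in a shape. The general bound establishes tractability, and we do not offer it as a practical running time. Where the Hansen–Klopfer network applies, it remains the method of choice.

## 5 Example: sets that must be introduced in pairs

Suppose each of two clinics has two treated patients and three controls. Let discrepancies be zero within a clinic and one between clinics, and require that all ten patients be matched.

With the menu $\{1{:}1,\,1{:}3\}$, every set has even size, so some set must mix the clinics. The least net discrepancy is one, attained by sending a single control to the other clinic. Now add $2{:}3$ to the menu. No complete match has exactly one such set, since five patients would remain. With two such sets the net discrepancy is zero.

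The search of Lemma 3 therefore passes in one step from no blocks to two. This shows that "two" in Lemma 2 cannot be replaced by "one."

## References

Anshelevich, E. and Karagiozova, A. (2011), "Terminal backup, 3D matching, and covering cubic graphs," *SIAM Journal on Computing*, 40, 678–708.

Brewster, R. C., Hell, P., and Rizzi, R. (2008), "Oriented star packings," *Journal of Combinatorial Theory, Series B*, 98, 558–576.

Cornuéjols, G. (1988), "General factors of graphs," *Journal of Combinatorial Theory, Series B*, 45, 185–198.

Cornuéjols, G., Hartvigsen, D., and Pulleyblank, W. (1982), "Packing subgraphs in a graph," *Operations Research Letters*, 1, 139–143.

Dudycz, S. and Paluch, K. (2021), "Optimal general matchings," arXiv:1706.07418v3.

Edmonds, J. (1965), "Maximum matching and a polyhedron with 0,1-vertices," *Journal of Research of the National Bureau of Standards*, 69B, 125–130.

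Edmonds, J. and Johnson, E. L. (1970), "Matching: a well-solved class of integer linear programs," in *Combinatorial Structures and Their Applications*, Gordon and Breach, 89–92.

Hansen, B. B. and Klopfer, S. O. (2006), "Optimal full matching and related designs via network flows," *Journal of Computational and Graphical Statistics*, 15, 609–627.

Hell, P. and Kirkpatrick, D. G. (1986), "Packings by complete bipartite graphs," *SIAM Journal on Algebraic and Discrete Methods*, 7, 199–209.

Hochbaum, D. S., Levin, A., and Rao, X. (2020), "Algorithms and complexity for variants of covariates fine balance," arXiv:2009.08172.

Karp, R. M. (1972), "Reducibility among combinatorial problems," in *Complexity of Computer Computations*, Plenum, 85–103.

Kobayashi, Y. (2025), "Optimal general factor problem and jump system intersection," *Mathematical Programming*, 210, 591–610.

Meng, Q., Chen, Z., and Zhang, B. (2025), "One-shot variable-ratio matching with fine balance," arXiv:2510.04383.

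Pap, G. (2009), "Weighted restricted 2-matching," *Mathematical Programming*, 119, 305–329.

Rosenbaum, P. R. (1991), "A characterization of optimal designs for observational studies," *Journal of the Royal Statistical Society, Series B*, 53, 597–610.

Sävje, F., Higgins, M. J., and Sekhon, J. S. (2021), "Generalized full matching," *Political Analysis*, 29, 423–447.

Shao, S. and Xu, C. (2026), "Strongly polynomial combinatorial reductions for weighted general factors and valuated jump system intersection," arXiv:2612.45404.

Zubizarreta, J. R. (2012), "Using mixed integer programming for matching in an observational study of kidney failure after surgery," *Journal of the American Statistical Association*, 107, 1360–1371.

## A Proof of Lemma 2

Let $x$ and $y$ be the two optimal solutions. The plan is to round a point between them to a random solution that avoids part of a surcharge, and so is cheaper on average. Sets of vertices that obstruct the rounding are shrunk as they appear. We shall find that the plan can fail only when there are few patches.

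### A.1 Preliminaries

Delete every edge on which $x$ and $y$ take the same integer value, and every edge meeting the cycle of a patch common to both. Subtract the deleted values from the lists of their ends. Discard isolated vertices, and keep only the patches belonging to exactly one of $x$ and $y$. Every solution of the reduced system extends to one of the original system at a constant added cost, so $x$ and $y$ remain the only optima.

The reduced graph is connected. Otherwise, exchanging $x$ and $y$ on one component would give two further solutions of total cost $\kappa(x)+\kappa(y)$. We work in the reduced system from now on. By symmetry it suffices to show that $x$ has at most two patches.

An *$x$-cycle* is the cycle of a patch of $x$. A set $S\subseteq V$ is *$x$-closed* if $x$ is integral on $\delta(S)$, that is, if each $x$-cycle lies wholly inside or outside $S$. The same terms apply to $y$. A vertex is *marked* if it lies on an $x$-cycle or a $y$-cycle. Put
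$$d(S)=\sum_{e\in\delta(S)}|x_e-y_e|.$$
A cycle has an even number of edges in $\delta(S)$. So for any 0–1 vector $p$,
$$\sum_{e\in\delta(S)}|x_e-p_e|\quad\text{and}\quad\sum_{e\in\delta(S)}|y_e-p_e|\quad\text{are integers.}\tag{1}$$
If a nonempty $S\ne V$ is $x$-closed or $y$-closed, then $x_e\ne y_e$ throughout $\delta(S)$, and $d(S)$ is a positive integer.

A *local solution* on $S$ gives values to the edges meeting $S$ and chooses patches with cycles inside $S$. It obeys the definition of a solution, with degree conditions imposed only in $S$. In particular it is integral on $\delta(S)$. If $S$ is $x$-closed, $x$ restricts to a local solution on $S$. Local solutions on disjoint sets can be combined if they agree on shared edges.

Charge each vertex $v$ with $\frac12\sum_{e\in\delta(v)}w_ex_e$, and divide each surcharge equally among the vertices of its cycle. Let $\kappa_S(x)$ be the total charged to $S$. This defines $\kappa_S$ for all solutions, and for local solutions on sets containing $S$.

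A nonempty $x$-closed set $S\ne V$ is an *$x$-region* if it comes with local solutions $x^e$ on $S$, one for each $e\in\delta(S)$, such that $e$ is the only edge of $\delta(S)$ on which $x^e$ differs from $x$, and
$$\sum_{e\in\delta(S)}|y_e-x_e|\,\bigl(\kappa_S(x^e)-\kappa_S(x)\bigr)\le\kappa_S(y)-\kappa_S(x).\tag{2}$$
Define *$y$-regions* symmetrically. A region is *strict* if its inequality is strict, and *thin* if $d(S)=1$. Each side of a bridge is a thin region, with $x^e=y$.

### A.2 Frames and rounding

For $\lambda\in[0,1]$ put
$$z=(1-\lambda)x+\lambda y,\qquad \beta(S)=(1-\lambda)\kappa_S(x)+\lambda\kappa_S(y).$$
Thus $\beta(V)$ is the optimal cost.

A *frame* at $\lambda$ partitions $V$ into *parts*, each of which is a single *plain* vertex or a region. We require $\lambda d(S)\le1$ for its $x$-regions and $(1-\lambda)d(S)\le1$ for its $y$-regions. A plain vertex counts as a strict part if it is marked. A *union* means a nonempty union of parts.

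Each part $P$ has a number $\pi_P\in[0,1]$, which will be the probability that $\delta(P)$ carries an odd total.

- For a plain vertex $v$, interpolate $r\mapsto r\bmod2$ linearly between successive members of $B_v$, and evaluate at $z(\delta(v))$.
- For an $x$-region, $\pi_P$ is at distance $\lambda d(P)$ from $x(\delta(P))\bmod2$.
- For a $y$-region, $\pi_P$ is at distance $(1-\lambda)d(P)$ from $y(\delta(P))\bmod2$.

The *profile* of a union $W$ is the vector with coordinates $z_e$ for $e\in\delta(W)$ and $\pi_P$ for the parts $P\subseteq W$. A *test* for $W$ is a 0–1 vector $p$ on these coordinates with odd sum. Its *score* is its $\ell_1$-distance from the profile. It is an *$x$-test* if it agrees with $x$ on $\delta(W)$, and likewise for $y$. Call $W$ *sound* if all its scores are at least one.

We use three observations.

**(a)** The edges contribute $(1-\lambda)\sum|x_e-p_e|+\lambda\sum|y_e-p_e|$ to a score. By (1), a test scoring below one is therefore an $x$-test or a $y$-test. The edges contribute $\lambda d(W)$ in the first case and $(1-\lambda)d(W)$ in the second.

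**(b)** Distinct tests are at distance at least two. So $W$ is sound if some score is exactly one.

**(c)** Suppose the profile is the mean of a random 0–1 vector with even sum. Then a score is the expected number of coordinates in which that vector differs from the test. Hence $W$ is sound, and a test of score one always differs from the random vector in exactly one coordinate.

By (c), a single region is sound. For an $x$-region, start from the values of $x$ on $\delta(P)$ and their parity. Then flip at most one edge $e$, together with the parity, choosing $e$ with probability $\lambda|y_e-x_e|$.

**Lemma 7.** *Suppose all unions contained in a union $W$, including $W$, are sound. Then there is a random local solution $Z$ on $W$ such that, for each part $P\subseteq W$, $Z$ is integral with mean $z$ on $\delta(P)$ and $Z(\delta(P))$ is odd with probability $\pi_P$. Moreover*
$$\mathbb E\,\kappa_W(Z)\le\beta(W).$$
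*This inequality is strict if $0<\lambda<1$ and $W$ has a strict part. It is also strict if $\lambda=0$ and $W$ has a plain vertex on an $x$-cycle.*

*Proof.* Take a variable $u_e$ for each edge leaving a part of $W$, and a slack variable $s_P$ for each part. For a plain vertex $v$, choose successive members $r\le z(\delta(v))\le r'$ of $B_v$, with $r'=r$ if $B_v=\{r\}$. Impose, for plain vertices and $x$-regions respectively,
$$u(\delta(v))-(r'-r)s_v=r,\qquad\quad \sum_{e\in\delta(P)}|u_e-x_e|-s_P=0,\tag{3}$$
and the analogous equation for $y$-regions. Here $|u_e-x_e|$ stands for $u_e$ or $1-u_e$. The equations are thus linear, and each column has absolute sum at most two. They hold at $u=z$ with slacks in $[0,1]$.

Consider the rows of a union $W'\subseteq W$. The columns with odd sum are the edges of $\delta(W')$ and the slacks with coefficient $-1$. For such a slack, (3) makes the parity of an integral $u(\delta(P))$ equal to $s_P$ or to $1-s_P$, and $\pi_P$ is the same function of the fractional slack. For every other part, (3) fixes that parity at $\pi_P\in\{0,1\}$. So each inequality of Fact 2 says that some test for $W'$ scores at least one.

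Fact 2 now gives a random 0–1 solution $(u,s)$ of (3) with $\mathbb E\,u=z$. Extend it into each $x$-region $P$ by $x$ if $u$ agrees with $x$ on $\delta(P)$, and by $x^e$ if it differs at $e$. The latter happens with probability $\lambda|y_e-x_e|$. By (2), the expected charge to $P$ is at most $\beta(P)$, and is less if $P$ is strict and $\lambda>0$. Treat $y$-regions symmetrically.

The expected charge to a plain vertex $v$ is $\beta(\{v\})$, less $1-\lambda$ times its share of a surcharge in $x$, less $\lambda$ times its share in $y$. Summing over the parts completes the proof. $\square$

The values of $Z$ on $\delta(W)$, together with the parities of the $Z(\delta(P))$, have even sum. So observation (c) applies to them.

**Lemma 8.** *Let $\lambda>0$. Let $W\ne V$ satisfy the hypothesis of Lemma 7 and have an $x$-test of score one. Then $W$ is an $x$-region with $\lambda d(W)\le1$, and it is strict if $\lambda<1$ and $W$ has a strict part. If its parts are merged into this region, then for each union $W'\supseteq W$:*

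*(i) $W'$ is sound afterward, provided all unions contained in it were sound before;*

*(ii) each former test for $W'$ yields a new test with the same edge coordinates and no larger score.*

*The same holds with $x,\lambda$ replaced by $y,1-\lambda$.*

*Proof.* The edges contribute $\lambda d(W)$ to the score, so $\lambda d(W)\le1$. Take $Z$ from Lemma 7. By (c), it differs from $x$ on at most one edge of $\delta(W)$. It differs at $e$ with probability $\lambda|y_e-x_e|>0$, and we let $x^e$ be the cheapest such outcome. An outcome agreeing with $x$ on $\delta(W)$ can be combined with $x$ outside $W$, so it costs at least $\kappa_W(x)$. Therefore
$$\lambda\sum_{e\in\delta(W)}|y_e-x_e|\bigl(\kappa_W(x^e)-\kappa_W(x)\bigr)\le\mathbb E\,\kappa_W(Z)-\kappa_W(x)\le\lambda\bigl(\kappa_W(y)-\kappa_W(x)\bigr).$$
This proves (2), with the stated strictness. Also, $Z(\delta(W))$ differs in parity from $x(\delta(W))$ with probability $\lambda d(W)$, so it is odd with probability $\pi_W$.

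For (i), apply Lemma 7 to $W'$ in the old frame. The argument just given shows that this random solution also has an odd total on $\delta(W)$ with probability $\pi_W$. So the new profile of $W'$ is the mean of a 0–1 vector with even sum, and (c) applies.

For (ii), replace the test's coordinates $p_P$, $P\subseteq W$, by their sum $p_W$ modulo two. If $Z(\delta(W))\not\equiv p_W$, then $Z(\delta(P))\not\equiv p_P$ for some $P\subseteq W$. Taking probabilities gives $|\pi_W-p_W|\le\sum_{P\subseteq W}|\pi_P-p_P|$. $\square$

### A.3 Moving along the segment

**Lemma 9.** *Let a family of proper subsets of $V$, called admissible, be closed under taking subsets. Start from a frame at $\lambda=1/2$ whose regions are thin and whose admissible unions are sound. Then $\lambda$ can be lowered continuously to $0$, with finitely many merges of admissible unions at positive values of $\lambda$, so that admissible unions stay sound and all $y$-regions are thin. Symmetrically, $\lambda$ can be raised to $1$.*

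*Proof.* While its $y$-regions are thin, a frame remains a frame as $\lambda$ falls. Its scores are continuous in $\lambda$. Lower $\lambda$ as far as the soundness of admissible unions allows.

Suppose we stop at $\lambda'>0$. There are finitely many tests, so some test for an admissible $W$ scores below one at values arbitrarily close below $\lambda'$, and exactly one at $\lambda'$. By (a) it is an $x$-test or a $y$-test. In the second case $(1-\lambda)d(W)<1$ for some $\lambda<1/2$, so $d(W)=1$.

Merge $W$ by Lemma 8 and continue. Admissible unions stay sound by Lemma 8(i). A single region is always sound, so $W$ was not one. Each merge therefore lowers the number of parts plus the number of plain vertices, and the process ends. $\square$

**Lemma 10.** *In a frame at $\lambda=1/2$ whose regions are thin, an unsound union $W\ne V$ consists of plain vertices, and some subset of it is a thin region.*

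*Proof.* By (a), the edges contribute $d(W)/2\ge1/2$ to any score below one. Each thin region contributes $1/2$. So $W$ consists of plain vertices.

Pass to the frame in which all vertices are plain, and replace $W$ by a minimal unsound subset. By symmetry, suppose an $x$-test for $W$ scores below one. Then $d(W)=1$.

Raise $\lambda$ toward $1$ by Lemma 9, with the proper subsets of $W$ admissible. The least score of an $x$-test for $W$ starts below one and is continuous between merges. It does not rise at a merge, by Lemma 8(ii). At $\lambda=1$ it is at least $d(W)=1$. So at some moment it equals one. Then $W$ is sound by (b), and Lemma 8 makes it a thin region. $\square$

**Lemma 11.** *If two thin regions are disjoint, each is a side of a bridge, and together they contain every marked vertex.*

*Proof.* Extend the two to a maximal family of disjoint thin regions. With the remaining vertices plain, this gives a frame at $\lambda=1/2$. The union $V$ is sound because each region contributes $1/2$ to every score. All other unions are sound by Lemma 10 and maximality.

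Lemma 7 gives a random solution $Z$ whose expected cost is at most the optimum. So $Z$ is always $x$ or $y$, and no part is strict. In particular every marked vertex lies in a region.

For each region $S$, the mean of $Z$ on $\delta(S)$ is $(x+y)/2$, and $x\ne y$ there. So both $x$ and $y$ occur, and both are integral on $\delta(S)$. Since $d(S)=1$, the set $\delta(S)$ is a single bridge. It remains to show that there are only two regions.

Take 0–1 solutions of (3) that give rise to $x$ and to $y$. In each equation, write the change between them as a sum of terms $\pm1$, a variable with coefficient $\pm2$ supplying two terms. Pair each $+1$ with a $-1$ in the same equation. Each variable supplies at most two terms in all, so the pairing links the changed variables into paths and cycles. The slack of each region changes and supplies one term, so it is the end of a path.

If there were three regions, some path would contain the slack of one region but not that of another. Flip the variables of this path in both 0–1 solutions. This preserves (3). The cost of the solution built from $(u,s)$ in Lemma 7 is affine in $(u,s)$, so the two new solutions have total cost $\kappa(x)+\kappa(y)$ and are both optimal. But each agrees with $x$ on one bridge and with $y$ on another, so it is neither $x$ nor $y$. This is a contradiction. $\square$

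**Lemma 12.** *Any two $x$-cycles $K_1,K_2$ are separated by a bridge.*

*Proof.* Call a set admissible if it is disjoint from at least one of $K_1,K_2$. If there are two disjoint admissible thin regions, Lemma 11 shows that they are sides of bridges, one containing $K_1$ and the other $K_2$. So suppose there are not.

Form a frame at $\lambda=1/2$ with one admissible thin region, the *initial* region, if one exists, and with all other vertices plain. By Lemma 10 its admissible unions are sound. Lower $\lambda$ to $0$ by Lemma 9. In the final frame all regions are admissible, so at most one is thin.

A region $S$ of this frame that is not $x$-closed must be a $y$-region, and hence thin. So there is at most one such region, and its $\delta(S)$ consists of exactly two edges of one $x$-cycle.

*Step 1: no plain vertex lies on an $x$-cycle.* Suppose one lies on the $x$-cycle $K$, and let $W$ be the union of the parts meeting $K$. A region meeting $K$ cannot contain $K$, so it is not $x$-closed. Thus $W$ is either $V(K)$, or $V(K)\cup S$ with both edges of $\delta(S)$ on $K$. Either way $W$ is $x$-closed.

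The set $W$ is also admissible. This is clear in the first case. In the second, $S$ misses some $K_i$, so $K\ne K_i$ and $W$ misses $K_i$.

Lemma 7 at $\lambda=0$ now gives a local solution on $W$ that agrees with $x$ on $\delta(W)$ and costs less than $\kappa_W(x)$. Combining it with $x$ outside $W$ contradicts optimality.

It follows that every region is $x$-closed, since otherwise an edge of an $x$-cycle would join two regions that are not. So $K_1$ and $K_2$ lie in regions $S_1$ and $S_2$, which are distinct by admissibility.

For $i=1,2$, the number $\pi_{S_i}$ is at distance $\lambda d(S_i)$ from $x(\delta(S_i))\bmod2$. For an $x$-region this is the definition. For a thin $x$-closed $y$-region it holds because $\delta(S_i)$ is a single edge on which $x$ and $y$ differ by one.

*Step 2: for small positive $\lambda$, every union is sound.* Keep the final frame. Fix $\lambda>0$ below all values at which merges occurred, with $\lambda d(S_i)\le1/2$ for $i=1,2$. Admissible unions are sound. Any other union $W$ contains $S_1$ and $S_2$. Suppose it has a test $p$ scoring below one.

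The coordinate $S_i$ contributes $\lambda d(S_i)$ or $1-\lambda d(S_i)$, and both are at least $\lambda$. If $p$ were not an $x$-test, the edges would contribute at least $1-\lambda$, by (1). So $p$ is an $x$-test.

One of the two regions, say $S_2$, contributes less than $1/2$. It then contributes $\lambda d(S_2)$, and $p_{S_2}\equiv x(\delta(S_2))$. Now
$$x(\delta(W\setminus S_2))\equiv x(\delta(W))+x(\delta(S_2))\pmod 2,\qquad d(W\setminus S_2)\le d(W)+d(S_2).$$
So the remaining part coordinates of $p$, with $x$ on $\delta(W\setminus S_2)$, form a test for $W\setminus S_2$ with no larger score. That union is admissible and hence sound, a contradiction.

*Step 3: a cheaper solution.* At least one of $S_1,S_2$ does not contain the initial region. It was built from plain vertices, some of them marked, by merges at values $0<\lambda<1$. By Lemma 8 and induction on these merges, it is strict. Lemma 7, applied to $V$ at the $\lambda$ of Step 2, gives a solution costing less than the optimum. This contradiction proves the lemma. $\square$

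### A.4 Completion of the proof

Suppose $x$ has three cycles $K_1,K_2,K_3$. By Lemma 12 a bridge separates two of them. After renumbering, one side $S$ of this bridge contains $K_1$, and the other contains $K_2$ and $K_3$. Both sides are connected.

A second bridge separates $K_2$ from $K_3$. It must lie inside $V\setminus S$, so one of its sides, $S'$, is disjoint from $S$. The sets $S$ and $S'$ are disjoint thin regions, yet one of $K_2,K_3$ lies in neither. This contradicts Lemma 11. Hence $x$ has at most two patches, and by symmetry so does $y$. $\square$
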